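# Planar Nearest-Neighbor Condensation in Polynomial Time, with Size Bounded by a Function of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor condensation asks for a small subset of a labeled training set that still classifies every training point correctly. The known polynomial-time algorithms have size bounds in terms of the number of nearest-enemy points, the number of border points, or the margin. These bounds can be vacuous even when two points suffice. We give a deterministic polynomial-time algorithm for planar training sets whose selection size is bounded by a function of the optimum alone. The bound holds for any number of classes and does not depend on the size or spread of the training set. In particular, the planar problem is fixed-parameter approximable, although it has no exact fixed-parameter algorithm under the Exponential Time Hypothesis.

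## 1 Introduction

A nearest-neighbor classifier stores a *training set* $P$ of $n$ labeled points and answers each query with the label of the closest stored point. To save space and query time, Hart [15] proposed keeping only a subset that still labels all of $P$ correctly. Finding a small such subset is the problem of *nearest-neighbor condensation*.

Flores-Velazco and Mount [11] proved some of the first size bounds for practical condensation algorithms. Their bounds measure how many training points lie along the class boundaries. However, a simple boundary can have many points along it, and the best subset may be far smaller than these bounds suggest. If a training set can be condensed to a few points, can an efficient algorithm condense it to a bounded number of points, however large $n$ is? We show that in the plane it can.

### 1.1 Preliminaries

Throughout, $P\subset\mathbb R^2$ consists of $n\ge2$ distinct points with rational coordinates. We do not assume general position. Logarithms are in base 2.

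Two points are *enemies* if their labels differ. A nonempty set $R\subseteq P$ is *consistent* if, for every $q\in P$, all points of $R$ nearest to $q$ have the label of $q$. This is the tie convention of [14]. We write $\mathrm{OPT}$ for the minimum size of a consistent subset. The set $R$ is *selective* if every $q\in P$ is strictly closer to some point of $R$ than to all its enemies in $P$.

Following [11], $\kappa$ counts the points that are the nearest enemy of some point. The number of *border points*, those with an enemy Delaunay neighbor, is $k$. The *margin* $\gamma$ is the least distance between enemies divided by the diameter of $P$.

### 1.2 Related work

Computing $\mathrm{OPT}$ is NP-hard in the plane [24], even for two classes [18]. Biniaz et al. [5] compute it in $n^{O(\sqrt{\mathrm{OPT}})}$ time. Chitnis [8] showed that time $g(\mathrm{OPT})\,n^{o(\sqrt{\mathrm{OPT}})}$ is impossible for every computable $g$, assuming the Exponential Time Hypothesis. For recent exact algorithms in graph metrics, see [13].

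Among the efficient algorithms, FCNN [2] and MSS [4] are widely used heuristics. Flores-Velazco and Mount [11] introduced RSS and VSS, which select $O(\kappa)$ and at most $k$ points in fixed dimension. They later compared RSS with the smallest selective subset [12]. Flores-Velazco [10] bounded a variant of FCNN, called SFCNN, in terms of $\kappa$ and $\gamma$. The NET algorithm of Gottlieb, Kontorovich and Nisnevitch [14] has a bound in terms of $\gamma$, with nearly matching hardness in doubling metrics. None of these algorithms has a selection size bounded by a function of $\mathrm{OPT}$ (Section 2.1).

We borrow several techniques. Iterative reweighting comes from Clarkson [9] and Brönnimann and Goodrich [6]. Stopping at a light layer is the region-growing argument of Awerbuch [3]. Our separator lemma combines shallow cuttings [21, 7] with planar separators, in the spirit of [1, 23]. The final passage from a parameterized algorithm to a polynomial-time one is standard [20].

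### 1.3 Our contributions

We propose an algorithm called LCS, or *Layered Consistent Subset*.

**Theorem 1.** *Given a training set $P\subset\mathbb R^2$ with any number of classes, LCS computes in deterministic polynomial time a consistent subset of size at most $2^{\mathrm{OPT}^{O(\mathrm{OPT})}}$. The degree of the polynomial is an absolute constant.*

To our knowledge, this is the first polynomial-time guarantee for the planar problem that depends only on $\mathrm{OPT}$. It also gives the first $o(n)$ approximation ratio in polynomial time. The bound is doubly exponential, so the result is qualitative and LCS is not a practical replacement for RSS. The planar guarantees compare as follows.

| Algorithm | Selection size | Time |
|---|---|---|
| RSS [11] | $O(\kappa)$ | $O(n^2)$ |
| VSS [11] | $\le k$ | $O(n^2)$ |
| NET [14] | $O(1/\gamma^2)$ | $O(n^2)$ |
| Exact [5] | $\mathrm{OPT}$ | $n^{O(\sqrt{\mathrm{OPT}})}$ |
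| **LCS** | $2^{\mathrm{OPT}^{O(\mathrm{OPT})}}$ | $n^{O(1)}$ |

## 2 Results on condensation size

### 2.1 Limits of the known algorithms

Selecting one point can force the selection of others. For each point $p$ and each enemy $q$ of $p$, define the *demand*
$$D(p,q)=\{u\in P:\ \|q-u\|<\|q-p\|\}.$$
We call $p$ its *owner*, and regard demands with different owners as different. A set *meets* a demand if it contains one of its points.

**Lemma 2.** *A nonempty set $R\subseteq P$ is consistent if and only if it meets every demand owned by a point of $R$.*

*Proof.* A point $p\in R$ is a nearest point of $R$ to $q$ exactly when no point of $R$ is strictly closer to $q$. Consistency says that this never happens when $p$ and $q$ are enemies. ∎

The next example uses a chain of forced selections, similar to a gadget in [14].

**Theorem 3.** *For every $n\ge6$ there is a planar training set with $\mathrm{OPT}=2$ on which MSS, RSS, VSS, NET, FCNN and SFCNN each select at least $n-2$ points.*

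*Proof.* Take $a=(-3,1)$, $b=(-3,-1)$, and $p_i=(i,(-1)^i/4)$ for $1\le i\le n-2$. Color a point red if it lies above the $x$-axis and blue otherwise. Then $\{a,b\}$ is consistent.

Consecutive points $p_i$ are enemies at distance $\sqrt5/2$, and all other distances are at least 2. Hence $D(p_i,p_j)=\{p_j\}$ whenever $|i-j|=1$. By Lemma 2, a consistent subset containing one $p_i$ contains all of them.

MSS, RSS, VSS and NET return selective subsets, and such a subset must contain every $p_i$. FCNN and SFCNN begin with the point of each class closest to the mean of that class. The red mean has $x$-coordinate at least 1, so the red point chosen is some $p_i$. ∎

Lemma 2 alone cannot lead to Theorem 1, because abstract systems of demands can express Hitting Set. Let a root own one demand for each set, and let every element demand the root. Hitting Set has no guarantee of the kind we seek unless $\mathrm{FPT}=\mathrm W[1]$ [17]. We must therefore use the geometry of the demands.

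### 2.2 Separating light disks

We use four known results. Each comes with a deterministic algorithm whose time is polynomial in the input size and, where applicable, in $1/\beta$ or $r$.

* **Nets** [16, 22]. Let $0<\beta\le1/2$. Every weighted finite set in the plane has a subset of size $O(\beta^{-1}\log\beta^{-1})$ that hits every open disk holding more than a $\beta$ fraction of the weight.
* **Hitting sets** [6]. Given points and open disks such that some $h$ of the points hit all the disks, one can find $O(h\log(h+1))$ of the points that do so.
* **Shallow cuttings** [21]. Given a multiset of $N$ nonvertical planes in $\mathbb R^3$ and $1\le r\le N$, there are $O(r)$ possibly unbounded tetrahedra covering all points that have at most $N/r$ planes below them. The interior of each tetrahedron is crossed by at most $N/r$ planes.
* **Planar separators** [19]. For $\rho\ge1$, one can remove $O(V/\sqrt\rho)$ vertices from a $V$-vertex planar graph so that every remaining component has at most $\rho$ vertices.

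From now on, $c$ is a sufficiently large absolute integer constant.

**Lemma 4.** *Let $X\subseteq P$ have positive weights $w$, and let $0<\eta\le1/2$. Suppose we are given a list of disks, each holding weight at most $(\eta^3/c)\,w(X)$ and having no point of $X$ on its boundary. In time polynomial in the input size and $1/\eta$, we can find disjoint sets $H,Y_1,\dots,Y_\ell\subseteq X$ such that:*

1. *each of these sets has weight at most $\eta\,w(X)$;*
2. *any two points of $X\setminus H$ in a common listed disk belong to a common set $Y_i$.*

*Proof.* Assume that the list is nonempty and $w(X)=1$, and put $\sigma=\eta^3/c$.

Map each $u\in X$ to the plane $\pi_u=\{(x,z):z=\|u\|^2-2\langle x,u\rangle\}$. Map the disk with center $x$ and radius $a$ to the point $(x,a^2-\|x\|^2)$. Then $u$ is inside a disk exactly when $\pi_u$ passes strictly below the lifted disk. No lifted disk lies on any of the planes.

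Let $N_0=|X|/\sigma$, and take $\lceil N_0w(u)\rceil$ copies of $\pi_u$. The total number $N$ of planes lies between $N_0$ and $2N_0$. Each lifted disk has at most $\sigma N_0+|X|\le2\sigma N$ planes below it.

Compute a shallow cutting with $r=1/(2\sigma)$. Keep the tetrahedra that contain a lifted disk, and clip them to a box whose interior contains all lifted disks. Let $Q$ be the convex hull of the clipped tetrahedra. It is a three-dimensional polytope with $O(1/\sigma)$ vertices, and it contains every lifted disk.

Each vertex of $Q$ shares a tetrahedron with a lifted disk. A plane strictly below the vertex either passes below that lifted disk or crosses the interior of the tetrahedron. There are at most $4\sigma N\le8\sigma N_0$ such planes. Define the *cap* of $u$ to be the set of vertices of $Q$ strictly above $\pi_u$. The points whose caps contain a given vertex thus have total weight at most $8\sigma$.

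Triangulate the facets of $Q$ to obtain a planar graph on its vertices. Every nonempty cap induces a connected subgraph. Indeed, from any vertex we can follow edges that increase the height above $\pi_u$ until we reach the face where this height is largest. The graph of that face is connected.

Remove $O(1/(\sigma\sqrt\rho))$ vertices so that each remaining component has at most $\rho$ vertices. Let $H$ consist of the points whose caps contain a removed vertex. Every other nonempty cap lies within one component. Let $Y_i$ consist of the points whose caps are nonempty and lie in the $i$th component. Then
$$w(H)=O(1/\sqrt\rho),\qquad w(Y_i)\le8\sigma\rho .$$
Choose $\rho=\Theta(1/\eta^2)$ so that $w(H)\le\eta$. For large enough $c$, we also have $w(Y_i)\le\eta$.

Finally, consider a listed disk. The upward ray from its lifted point leaves $Q$ through a triangle of the graph. The cap of every point of $X$ in the disk contains a corner of this triangle. For a point outside $H$, that corner was not removed. The remaining corners of a triangle belong to one component, which proves the second property. ∎

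To apply the lemma to a demand $D=D(p,q)$, we need a disk containing its owner too. Start with the disk centered at $q$ with $p$ on its boundary. Move the center slightly toward $p$, keeping $p$ on the boundary, and then slightly enlarge the radius. The result contains exactly the points $D\cup\{p\}$ of $P$, with none on its boundary. We call it the *disk of the demand*. Its lifted point can be found by linear programming in three variables.

### 2.3 A layered approach

Fix an integer $t\ge2$, which serves as a guess for $\mathrm{OPT}$. We solve a more general problem that supports recursion.

A *subproblem* $(W,F,\mathcal D)$ consists of disjoint sets $W,F\subseteq P$ and a collection $\mathcal D$ of demands. The points of $W$ are *active*. The points of $F$ are *free*, meaning that their own demands are ignored.

A *patch* is a set $S\subseteq W\cup F$ that contains an active point and meets every demand in $\mathcal D$ owned by a point of $S\cap W$. It is an *$s$-patch* if, in addition,
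$$|S|\le t\quad\text{and}\quad|S\cap W|\le s.$$
By Lemma 2, when $W=P$, $F=\varnothing$ and $\mathcal D$ contains all demands, the patches are exactly the consistent subsets.

For $1\le s\le t$ we construct a procedure $\mathrm{Hit}_s(W,F,\mathcal D)$. It returns a set $G\subseteq W$ with two properties, where $f_s$ depends only on $s$ and $t$.

* **(A)** For each $v\in G$, it supplies a patch of size at most $f_s$ containing $v$.
* **(B)** Every $s$-patch intersects $G$.

For $s=1$, consider each $v\in W$ separately. Use the hitting-set algorithm to meet its demands in $\mathcal D$ with points of $F$. If this succeeds with at most $ct^2$ points, put $v$ in $G$. Both properties hold with $f_1=ct^2+1$.

For $s\ge2$, the idea is to weight the active points and postpone the demands of large weight. We then peel off layers using $\mathrm{Hit}_{s-1}$, treating earlier layers as free. If the layers cover almost all the weight, a small net drawn from them meets all postponed demands. Otherwise we reach a light layer. The $s$-patches that avoid this layer but still touch the uncovered points turn out to be held together by light disks. Lemma 4 confines each of them to a small part, where we recurse, unless it touches a light separator. We then increase the weights of the layer and the separator, and repeat.

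The parameters are
$$\varepsilon=\frac1{4t^2},\qquad \eta=\Big(\frac\varepsilon2\Big)^t,\qquad \tau=\frac{\eta^4}{2c},\qquad m=1+\Big\lceil\frac8\varepsilon\ln\frac2\tau\Big\rceil .$$
Thus $\eta\le\varepsilon/4$, $1/\tau=t^{O(t)}$ and $m=O(t^3\log t)$. Each active point has two counters, which determine its weight:
$$w(v)=2^{\mathrm{up}(v)}(1-\varepsilon)^{\mathrm{down}(v)}.$$

The procedure $\mathrm{Hit}_s(W,F,\mathcal D)$ creates its own counters, all zero, and returns $\mathrm{Sweep}(W)$ as given in Algorithm 1. A nested call to Sweep uses the same $s$, $F$ and $\mathcal D$. It receives a private copy of the current counters.

**Algorithm 1: Sweep(W)**

```text
 1  G ← ∅
 2  while W ≠ ∅ do
 3      M ← w(W);  𝒟′ ← { D ∈ 𝒟 : w(D ∩ W) ≤ τM }
 4      X ← W
 5      repeat
 6          L ← Hit_{s−1}(X, F ∪ (W \ X), 𝒟′);  X ← X \ L
 7      until w(X) ≤ τM/2  or  w(L) ≤ ε·w(X)/4
 8      if w(X) ≤ τM/2 then
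 9          G ← G ∪ (W \ X);  W ← X
10      else
11          (H, Y_1, …, Y_ℓ) ← Split(X)
12          add Sweep(Y_i) to G, for each nonempty Y_i
13          increment down on X, and increment up on H ∪ L
14          remove from W all points of G and all v with down(v) > 2t log n
15  return G
```

An iteration of the while loop is a *round*. It is a *covering round* if it executes line 9, and a *splitting round* otherwise. The successive sets $L$ are its *layers*. Demands in $\mathcal D'$ are *light*, and the other demands in $\mathcal D$ are *heavy*.

It remains to define $\mathrm{Split}(X)$. If $w(X)\le\eta M$, it returns $H=\varnothing$ and the single part $Y_1=X$. Otherwise it lists the disks of those light demands whose owners lie in $X$ and have weight at most $\tau M$. Within $X$, each listed disk holds weight at most
$$2\tau M=(\eta^4/c)M<(\eta^3/c)\,w(X),$$
and Split returns the sets given by Lemma 4. In both cases,
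$$w(H)\le\varepsilon w(X)/4\qquad\text{and}\qquad w(Y_i)\le\eta M. \tag{1}$$

We prove the next four lemmas by induction on $s$, assuming that $\mathrm{Hit}_{s-1}$ terminates and satisfies (A) and (B).

**Lemma 5.** *Every call to Sweep terminates, and the following statements hold.*

1. *A round has at most $m$ layers.*
2. *A splitting round decreases $w(W)$ by at least $\varepsilon w(X)/2$, where $X$ is the set left after its last layer. Every round decreases $w(W)$ by at least $\varepsilon\tau M/4$.*
3. *After every line, $w(W)\le n$. At the start of every round, each point of $W$ has weight at least $n^{-1/t}$.*

*Proof.* Each layer other than the last divides $w(X)$ by more than $1+\varepsilon/4$ and leaves it above $\tau M/2$. Since $\ln(1+\varepsilon/4)\ge\varepsilon/8$, the first statement follows.

In a splitting round, $w(L)\le\varepsilon w(X)/4$. By (1), line 13 changes the total weight by at most
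$$-\varepsilon w(X)+w(H)+w(L)\le-\varepsilon w(X)/2<-\varepsilon\tau M/4 .$$
A covering round removes weight at least $(1-\tau/2)M$. This proves the second statement. The initial weight is at most $n$, so $w(W)\le n$ follows as well.

We have $1-\varepsilon\ge2^{-2\varepsilon}$. By line 14, each point present at the start of a round therefore has weight at least $2^{-4\varepsilon t\log n}=n^{-1/t}$.

The total weight decreases geometrically from round to round, and by (1) it also decreases geometrically with the nesting depth. The lower bound on individual weights now gives termination. ∎

**Lemma 6.** *Property (A) holds with $f_s=(c/\tau^2+1)f_{s-1}^{\,m}$.*

*Proof.* A patch for a subset of the original active set, with the same $F$ and $\mathcal D$, is also a patch for the original subproblem. So it suffices to supply patches for the points output in a covering round. Let its layers be $L_1,\dots,L_j$, and put $C=L_1\cup\dots\cup L_j=W\setminus X$.

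For $v\in L_i$, let $A_v$ be the patch supplied by $\mathrm{Hit}_{s-1}$. Define recursively
$$B_v=A_v\ \cup\bigcup_{u\in A_v\cap(L_1\cup\dots\cup L_{i-1})}B_u .$$
Then $v\in B_v\subseteq W\cup F$. Each point of $A_v$ is either kept or replaced by a set of size at most $f_{s-1}^{\,i-1}$ containing it, so $|B_v|\le f_{s-1}^{\,i}$.

A point of $A_v\cap W$ either was active in the call that produced $L_i$ or belongs to an earlier layer. By induction on $i$, the set $B_v$ therefore meets every light demand owned by a point of $B_v\cap W$.

Every heavy demand $D$ satisfies
$$w(D\cap C)>\tau M-w(X)\ge\tau M/2\ge(\tau/2)\,w(C).$$
Hence a net $Z\subseteq C$ of size at most $c/\tau^2$ meets all heavy demands. For each $v\in C$, the set $B_v\cup\bigcup_{z\in Z}B_z$ is then a patch containing $v$. Since $j\le m$, it has the stated size. ∎

The next lemma connects the layers with the separator.

**Lemma 7.** *Consider a splitting round, with $W$ as at its start and $X,L,H,Y_i$ as at line 11. Let $S$ be an $s$-patch of $(W,F,\mathcal D)$, and put $T=S\cap W$. If $T$ intersects $X$ and avoids $H\cup L$, then $T$ is contained in one part $Y_i$.*

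*Proof.* The last layer $L$ was computed for the subproblem
$$I=\big(X\cup L,\ \ F\cup(W\setminus(X\cup L)),\ \ \mathcal D'\big).$$
Since $S$ avoids $L$, property (B) of $\mathrm{Hit}_{s-1}$ implies that no subset of $S$ is an $(s-1)$-patch of $I$. But $S$ is a patch of $I$, because it intersects $X$ and $\mathcal D'\subseteq\mathcal D$. It must therefore have $s$ active points in $I$. This gives $|T|=s$ and $T\subseteq X$.

Form a directed graph on $T$, with an arc $p\to u$ whenever $u$ belongs to a light demand owned by $p$. Let $T'$ be a nonempty proper subset of $T$. The set $T'\cup(S\cap F)$ is not an $(s-1)$-patch of $I$, so it misses a light demand owned by a point of $T'$. The set $S$ meets that demand, necessarily in $T\setminus T'$. Thus an arc leaves every such $T'$, and the graph is strongly connected.

As $s\ge2$, every point of $T$ has an incoming arc. It therefore belongs to a light demand and has weight at most $\tau M$.

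If Split returned the single part $X$, we are done. Otherwise the two ends of every arc lie in a listed disk. They avoid $H$, so Lemma 4 places them in the same part. By connectivity, one part contains all of $T$. ∎

**Lemma 8.** *Property (B) holds for $\mathrm{Hit}_s$.*

*Proof.* Fix an $s$-patch $S$ of the original subproblem, and let $T$ be its set of active points. Consider the invariant
$$T\subseteq W\qquad\text{and}\qquad \max_{v\in T}\mathrm{down}(v)\le\sum_{u\in T}\mathrm{up}(u). \tag{2}$$
It holds when Sweep is first called. We claim that every call to Sweep that starts with (2) returns a point of $T$. We use induction on the finite tree of nested calls, from the leaves upward.

Suppose that a call starts with (2) and returns no point of $T$. We show that each of its rounds preserves (2).

A covering round changes no counters and removes only points that are returned. So it preserves (2).

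Consider a splitting round. If $T$ avoids $X$, none of its down counters increases. If $T$ intersects $X$, it must also intersect $H\cup L$. Otherwise Lemma 7 puts $T$ inside some $Y_i$, and by induction the call on $Y_i$ returns a point of $T$. Thus, whenever the left side of the inequality in (2) increases by one, the right side increases by at least one.

It remains to check that line 14 removes no point of $T$. Let $d$ be the largest down counter on $T$ after line 13. Every weight is at most $n$, so each $u\in T$ satisfies $\mathrm{up}(u)\le\log n+2\varepsilon d$. The inequality in (2) gives
$$d\le t\log n+2\varepsilon td\le t\log n+d/2 .$$
Hence $d\le2t\log n$, and $T$ remains in $W$.

It follows that $W$ never becomes empty, contradicting Lemma 5. ∎

### 2.4 What about the running time?

There are $t$ levels of procedures $\mathrm{Hit}_s$. Losing a factor of $n$ at each level would be no better than exhaustive search. The parameters were chosen so that each level loses only $n^{3/t}$, apart from a function of $t$.

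**Lemma 9.** *A call to $\mathrm{Hit}_t$ takes time $t^{O(t^2)}$ times a polynomial in the input size whose degree does not depend on $t$.*

*Proof.* Consider a call to $\mathrm{Hit}_s$ with $s\ge2$ and $n'$ active points, together with its tree of nested calls to Sweep.

Take one such call, with initial weight $M_0$. The parts in a round are disjoint subsets of $X$. By Lemma 5, the initial weights of all children of the call sum to at most $(2/\varepsilon)M_0$. Hence the calls at depth $i$ have total initial weight at most $(2/\varepsilon)^in'$.

Each call at depth $i$ has initial weight at most $\eta^in$ by (1), and at least $1/n$ by Lemma 5. Thus $\eta^{-i}\le n^2$, which gives
$$(2/\varepsilon)^i=\eta^{-i/t}\le n^{2/t}.$$
Summing the geometric series, the initial weights of all calls in the tree total at most $2n^{2/t}n'$.

By Lemma 5, the values of $M$ over the rounds of one call sum to at most $4M_0/(\varepsilon\tau)$. Also, $|W|\le n^{1/t}M$ at the start of every round. So the sum of $|W|$ over all rounds in the tree is at most
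$$\frac{8}{\varepsilon\tau}\,n^{3/t}n'.$$
Each round makes at most $m$ calls to $\mathrm{Hit}_{s-1}$, each with at most $|W|$ active points. Their active sets therefore have total size at most $Kn^{3/t}n'$, where $K=8m/(\varepsilon\tau)=t^{O(t)}$.

Iterating this estimate, the total size of the active sets at any level is at most $K^tn^4$. The same bound holds for the sum of $|W|$ over the rounds at any level. All these sets are nonempty, so there are $O(tK^tn^4)$ calls and rounds altogether.

Apart from its recursive calls, each takes time polynomial in the input size and $1/\tau$. Here we use that patches are stored as subsets of $P$, and that all counters are $O(t\log n)$, so the rational weights have short encodings. ∎

We can now state the parameterized form of the result.

**Theorem 10.** *Given $P\subset\mathbb R^2$ and $t\ge2$, one can either compute a consistent subset of size $2^{t^{O(t)}}$ or correctly report that $\mathrm{OPT}>t$. The time is $t^{O(t^2)}$ times a fixed polynomial in the input size.*

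*Proof.* Run $\mathrm{Hit}_t(P,\varnothing,\mathcal D)$ with all demands. If it returns the empty set, then $\mathrm{OPT}>t$ by (B) and Lemma 2. Otherwise (A) supplies a consistent subset of size at most $f_t$.

Put $a=\log(c/\tau^2+1)=O(t\log t)$. Since $m\ge2$, Lemma 6 gives $a+\log f_s\le m(a+\log f_{s-1})$. Hence
$$\log f_t\le m^{t-1}(a+\log f_1)=t^{O(t)}.$$
The time bound is Lemma 9. ∎

*Proof of Theorem 1.* If there is only one class, LCS returns any one point. Otherwise $\mathrm{OPT}\ge2$, and LCS applies Theorem 10 for $t=2,3,\dots$ as long as $t^{t^2}\le n$. It returns the first consistent subset found, or $P$ if none is found. For these values of $t$ we have $t^{O(t^2)}=n^{O(1)}$, so the total time is polynomial.

If a subset is found, then the successful value of $t$ is at most $\mathrm{OPT}$, and Theorem 10 gives the size bound. If none is found, then $t=\mathrm{OPT}$ was not tried. In that case $|P|<\mathrm{OPT}^{\mathrm{OPT}^2}$, which is also within the bound. ∎

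**Corollary 11.** *LCS has approximation ratio $O(n\log\log\log n/\log\log n)=o(n)$.*

*Proof.* Let $\delta>0$ be a small enough constant and let $n$ be large. If $\mathrm{OPT}\le\delta\log\log n/\log\log\log n$, then Theorem 1 bounds the selection size by $\sqrt n$. Otherwise the ratio is at most $n/\mathrm{OPT}$. ∎

## 3 Open problems

The argument leaves the following questions open.

* The doubly exponential bound comes from substituting patches into one another in Lemma 6. Can a polynomial-time algorithm select only $\mathrm{OPT}^{O(1)}$ points in the plane?
* Can a guarantee in terms of $\mathrm{OPT}$ alone be achieved in the $O(n^2)$ time of RSS and VSS?
* Geometry enters only through nets, hitting sets and Lemma 4. Does the theorem extend to shortest-path metrics of planar or minor-free graphs?
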